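# Self-regularization of the CCBM for inverse Cauchy problems: finite element least squares without a penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy problem for the Laplace equation is exponentially ill-posed, and its finite element discretizations are normally penalized, stabilized or stopped early. We show that the coupled complex boundary method (CCBM) regularizes itself. Let the domain be smooth, and let both missing boundary data be sought among piecewise polynomials of degree $p$ on a quasi-uniform mesh of size $h$. The smallest singular value of the CCBM operator on this space has exact order $h^{p+5/2}|\ln h|^p$, in every dimension. For noise of order $h^{p+5/2}$ and missing data in $H^p\times H^{p+1}$, the plain least-squares solution attains the optimal error bounds. If $p\ge1$ and the accessible and inaccessible boundaries are separated, it converges for every solution with square integrable Cauchy data. So do the Golub–Kahan bidiagonalization (GKB) iterates, for any stopping index that tends to infinity. Stability is preserved when the forward problems are solved with elements of degree $p+2$ on a mesh that is finer by a fixed factor. On Lipschitz domains we prove convergence, weak for the Neumann datum, for piecewise constants and a boundary version of the residual.

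## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected. Its boundary $\Gamma$ has an inaccessible part $\Gamma_u$ and an accessible part $\Gamma_m=\Gamma\setminus\overline{\Gamma_u}$, both nonempty and relatively open. Except in Section 4.2, $\Gamma$ is of class $C^\infty$, and the relative boundary of $\Gamma_u$ is Lipschitz or empty. If it is empty, we call the two parts *separated*.

**Problem 1.** Given $(\Phi,T)\in L^2(\Gamma_m)^2$, find $\phi=(\varphi,t)\in Q_u:=L^2(\Gamma_u)^2$ such that some $u\in H^1(\Omega)$ satisfies
$$
-\Delta u=0\ \text{ in }\Omega,\qquad (\partial_nu,u)=(\Phi,T)\ \text{ on }\Gamma_m,\qquad (\partial_nu,u)=(\varphi,t)\ \text{ on }\Gamma_u .
$$

This problem underlies electrocardiography, corrosion detection and many other inverse boundary value problems. It is exponentially ill-posed [1, 2]. The CCBM of Cheng, Gong and Han [3] turns it into an operator equation $K\phi=f^\delta$, where $\delta$ is the noise level. Gong, Wang, Huang and Zhang [4] solve this equation by projection,
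$$
\min_{\phi\in M}\|K\phi-f^\delta\|_{L^2(\Omega)}, \tag{1.1}
$$
with $M$ a Krylov space generated by the GKB process. They suggest that different reformulations of Problem 1 are conditioned differently after discretization. They also state, without proof, that for attainable data (1.1) converges along any spaces that exhaust $Q_u$ [4, Proposition 2.8(iii)].

Such convergence does not follow from general principles. Seidman [5] showed that least-squares projection can diverge for exact data. The positive theory for finite elements, due to Natterer [6] and reviewed in [7], concerns operators of finite smoothing order. For severely ill-posed equations, results such as [8] use trial spaces adapted to the operator.

Accordingly, finite element convergence theories for Problem 1 rely on an added term. Examples are quasi-reversibility [9], Lavrentiev regularization [10], stabilized methods [11, 12] and regularized least squares [13, 14]. The closest to our work is that of Burman, Larson and Oksanen [12]. They observe that the mismatch between a discrete flux and a discrete gradient acts like a jump penalty, but they retain a Tikhonov term. We know of no convergence theorem for (1.1) with finite element spaces in general geometry.

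Let $M_h$ consist of pairs of piecewise polynomials of degree $p\ge0$ on a quasi-uniform mesh of $\Gamma_u$. Our main result, Theorem 3.1, states that for small $h$
$$
|\ln h|^{p}\|\varphi\|_{L^2}+|\ln h|^{p+1}\|t\|_{L^2}\le Ch^{-p-5/2}\|K\phi\|_{L^2(\Omega)}\qquad\forall\,\phi\in M_h .
$$
It has the following consequences.

- The condition number of (1.1) grows only algebraically, and we determine its exact order (Corollary 3.5).
- If the missing data lie in $H^p\times H^{p+1}$ and $\delta\asymp h^{p+5/2}$, no method has a better worst-case order of error than (1.1) (Theorem 3.6).
- If the boundary parts are separated, $p\ge1$ and $\delta=O(h^{p+5/2})$, then (1.1) converges for every solution of Problem 1 (Theorem 3.8).
- Under the same conditions the GKB iteration cannot be run for too long: every stopping index that tends to infinity gives convergence (Theorem 3.9).

Both the formulation and the trial space matter. On the ring $1<|x|<2$, the formulation with the Dirichlet datum as its only unknown [4, Appendix A.2] multiplies $e^{ij\theta}$ by $1/\cosh(j\ln2)$. Its smallest singular value on any $N$-dimensional space is therefore $O(2^{-N/2})$. The CCBM is also exponentially ill-conditioned on trigonometric polynomials, which contain the Cauchy data of $|x|^{-j}\cos j\theta$.

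The idea of the proof is as follows. The CCBM residual measures how far a pair is from the Cauchy data of a harmonic function. Piecewise polynomials cannot imitate such data, because the Dirichlet-to-Neumann map is antilocal in the sense of Segal and Goodman [15]. We show that the defect has the same order as the best approximation error. It therefore acts as a Tikhonov term with the correct weight. To quantify antilocality we use harmonic extension to a cylinder, a device familiar from Lebeau and Robbiano [16].

Section 2 identifies the CCBM residual. Section 3 proves the stability estimate and its consequences. Section 4 treats inexact forward solvers and Lipschitz domains, and Section 5 concludes. Auxiliary proofs are collected in the Appendix.

## 2. The CCBM reformulation and its residual

We write $\|\cdot\|_{s,G}$ for the norm of $H^s(G)$. Let $D=(-\Delta_\Gamma)^{1/2}$, and let $E_\lambda$ be its spectral projection for $[0,\lambda]$. The norm of $H^s(\Gamma)$ is $\|v\|_s=\|(1+D^2)^{s/2}v\|_{L^2(\Gamma)}$, and $\|\phi\|$ is the $L^2$ norm of a pair. Functions on $\Gamma_u$ or $\Gamma_m$ are extended by zero. Positive constants $c,C$ do not depend on $h$ or $\delta$, and $a\asymp b$ means $cb\le a\le Cb$.

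Let $\Lambda$ be the Dirichlet-to-Neumann map of $\Omega$. We use three classical facts [17, 18].

- The operator $\Lambda$ is real, self-adjoint and nonnegative.
- The difference $B=\Lambda-D$ is pseudodifferential of order zero, hence bounded on every $H^s(\Gamma)$.
- Harmonic functions satisfy $\|u\|_{s,\Omega}\asymp\|u|_\Gamma\|_{s-1/2}$ for $s\ge0$.

For real $(\varphi,t)\in L^2(\Gamma)^2$ define $K(\varphi,t)=u_2$, where $\mathbf u=u_1+iu_2$ solves
$$
-\Delta\mathbf u=0\ \text{ in }\Omega,\qquad \partial_n\mathbf u+i\mathbf u=\varphi+it\ \text{ on }\Gamma . \tag{2.1}
$$
We assume that Problem 1 has a solution $\phi^\dagger=(\varphi^\dagger,t^\dagger)$. The trace $v^\dagger$ of the corresponding harmonic function lies in $H^1(\Gamma)$, since $\Lambda v^\dagger\in L^2(\Gamma)$. The measured data $\Phi^\delta,T^\delta$ are within $\delta$ of $\Phi,T$ in $L^2(\Gamma_m)$, and $f^\delta=-K(\Phi^\delta,T^\delta)$. On $Q_u$, the equation $K\phi=f^\delta$ is that of [4].

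**Proposition 2.1.** *For all $(\varphi,t)\in L^2(\Gamma)^2$,*
$$
\|K(\varphi,t)\|_{0,\Omega}\asymp\|\Lambda t-\varphi\|_{-5/2}. \tag{2.2}
$$
*Moreover $\|K\phi^\dagger-f^\delta\|_{0,\Omega}\le C\delta$, and $K$ is injective on $Q_u$.*

**Proof.** We have $\mathbf u|_\Gamma=(\Lambda+i)^{-1}(\varphi+it)$, so
$$u_2|_\Gamma=(\Lambda^2+1)^{-1}(\Lambda t-\varphi).$$
The positive elliptic operator $\Lambda^2+1$ maps $H^{-1/2}(\Gamma)$ isomorphically onto $H^{-5/2}(\Gamma)$. This gives (2.2). The second assertion follows from $K(\Lambda v^\dagger,v^\dagger)=0$. If $\phi\in Q_u$ and $K\phi=0$, then $t\in H^1(\Gamma)$, and its harmonic extension has zero Cauchy data on $\Gamma_m$. Hence $\phi=0$. ∎

The next two lemmas describe the continuous problem. The first is an endpoint form of the familiar logarithmic stability estimate, see [1, 19]. The second adapts Hadamard's example. They are proved in Appendices A.1 and A.2. Fix $\chi\in C_c^\infty(\Gamma_m)$ equal to $1$ on some nonempty open set.

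**Lemma 2.2.** *Let $q\ge1$, $0<\varepsilon\le1/2$ and $v\in C^\infty(\Gamma)$. If $\|v\|_q\le M$ and $\|\chi v\|_{-3}+\|\chi\Lambda v\|_{-3}\le\varepsilon M$, then $\|v\|_0\le C_qM|\ln\varepsilon|^{-q}$.*

**Lemma 2.3.** *For every large integer $N$ there is a real $v_N\in C^\infty(\Gamma)$ with*
$$
\|\Lambda v_N\|_{0,\Gamma_u}=1,\qquad \|v_N\|_{0,\Gamma_u}\ge c/N,\qquad \|v_N\|_s\le C_sN^{s-1}\quad(s\ge0),
$$
*and $\|v_N\|_{0,\Gamma_m}+\|\Lambda v_N\|_{0,\Gamma_m}\le Ce^{-cN}$.*

## 3. The projection method for the operator equation

Fix an integer $p\ge0$ and a reference simplex $\hat\tau\subset\mathbb R^{d-1}$. Put $q=p+1$ and $\ell=|\ln h|$.

**Assumption 1.** The boundary $\Gamma$ is partitioned into cells $\tau=F_\tau(h\hat\tau)$, and $\overline{\Gamma_u}$ is a union of cells. The derivatives of each order of the diffeomorphisms $F_\tau$ and of their inverses are bounded uniformly in $\tau$ and $h$. Let $X_h$ be the space of functions $w$ for which each $w\circ F_\tau$ is a polynomial of degree at most $p$. The subspace $S_h\subset X_h$ consists of functions vanishing on $\Gamma_m$, and
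$$
\operatorname{dist}(w,S_h):=\inf_{\psi\in S_h}\|w-\psi\|_{0,\Gamma_u}\le Ch^j\|w\|_{j,\Gamma_u},\qquad j=0,\dots,p+1. \tag{3.1}
$$

This covers discontinuous elements and, for $p\ge1$, Lagrange elements on $\overline{\Gamma_u}$. The cells in $\Gamma_m$ serve only the proofs. We set $M_h=S_h\times S_h$. Assumption 1 is in force until the end of Section 4.1, and $h$ is always sufficiently small.

### 3.1. The discrete stability estimate

**Theorem 3.1.** *For every $\phi=(\varphi,t)\in M_h$ there is $v\in C^\infty(\Gamma)$ such that*
$$
\|v\|_{p+1}+h^{-p-1}\|t-v\|_0+h^{-p}\|\varphi-\Lambda v\|_0\le Ch^{-p-5/2}\|K\phi\|_{0,\Omega}. \tag{3.2}
$$
*Moreover,*
$$
\ell^{p}\|\varphi\|_0+\ell^{p+1}\|t\|_0\le Ch^{-p-5/2}\|K\phi\|_{0,\Omega}. \tag{3.3}
$$

The left side of (3.2) is a discrete substitute for the $H^p\times H^{p+1}$ norm. Thus $\|K\phi\|_{0,\Omega}^2$ already dominates a Sobolev penalty of weight $h^{2p+5}$.

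The proof needs two lemmas. The first says that the smoothness of a piecewise polynomial is controlled by its frequencies of order $1/h$.

**Lemma 3.2.** *There are constants $0<\eta<1<L$ with the following property. For $t\in X_h$ put*
$$v=E_{\eta/h}t,\qquad \mathcal E=h^{q}\|v\|_{q}+\|t-v\|_0 .$$
*Then*
$$
\|t\|_0\le2\|E_{L/h}t\|_0,\qquad
\mathcal E\le C\big(\|(E_{L/h}-E_{\eta/h})t\|_0+h^{q}\|t\|_0\big). \tag{3.4}
$$

**Proof.** For a cellwise $H^1$ function $w$, let $[w]=\|w\|_0+h\|\nabla_hw\|_0$, where $\nabla_h$ is the cellwise gradient. On each cell put $\zeta=\min\{1,L^{1/2}\operatorname{dist}(\cdot,\partial\tau)/h\}$. Then $\zeta w\in H^1(\Gamma)$ and $h\|\nabla(\zeta w)\|_0\le CL^{1/2}[w]$. The scaled trace inequality, integrated across the layer $\{\zeta<1\}$, gives $\|(1-\zeta)w\|_0\le CL^{-1/4}[w]$. Hence
$$
\|(I-E_{L/h})w\|_0\le CL^{-1/4}[w]. \tag{3.5}
$$
Since $[t]\le C\|t\|_0$ on $X_h$, the first assertion holds for large $L$.

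On $h\hat\tau$ we have $h^j\|\nabla^jw\|\le C(\|w\|+h^k\|\nabla^kw\|)$ in $L^2$, for $j\le k$. Apply this to $w=(t-v)\circ F_\tau$, whose derivatives of order greater than $p$ do not involve $t$, and sum the squares over all cells. The choice $(j,k)=(1,q)$ gives $[t-v]\le C\mathcal E$. The choice $(j,k)=(q,q+1)$ gives
$$
h^{q}\|v\|_{q}\le C\big(\|t-v\|_0+h^{q+1}\|v\|_{q+1}+h^{q}\|v\|_{q-1}\big),
$$
where the last term comes from the chain rule.

Now $h\|v\|_{q+1}\le(\eta+h)\|v\|_q$, and $\|v\|_{q-1}\le\varepsilon\|v\|_q+C_\varepsilon\|t\|_0$. Fixing $\eta$ and $\varepsilon$ small, we obtain $\mathcal E\le C(\|t-v\|_0+h^q\|t\|_0)$. By (3.5),
$$
\|t-v\|_0\le\|(E_{L/h}-E_{\eta/h})t\|_0+CL^{-1/4}\mathcal E .
$$
For large $L$ the last term is absorbed. ∎

The second lemma is antilocality at the mesh scale. For a distribution $g$ on $\Gamma$, let $|g|_{\mathcal T}$ be the supremum of $\langle g,\psi\rangle$ over all smooth $\psi$ that vanish near the cell boundaries and satisfy $\|(1+h^2D^2)^{q+2}\psi\|_0\le1$. This seminorm ignores singularities carried by the cell boundaries, and
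$$
|g|_{\mathcal T}\le\|(1+h^2D^2)^{-q-2}g\|_0,\qquad |g|_{\mathcal T}^2\le\sum_\tau\|g\|^2_{0,\operatorname{int}\tau}. \tag{3.6}
$$

**Lemma 3.3.** *For every $\varepsilon>0$ there are $C_\varepsilon,h_\varepsilon>0$ such that, for $h\le h_\varepsilon$ and every distribution $g$, the function $W(y)=e^{-yhD}g$ satisfies*
$$
\Big(\int_1^2\|W\|_0^2\,dy\Big)^{1/2}\le\varepsilon\Big(\int_0^3\|y^{2q}W\|_0^2\,dy\Big)^{1/2}+C_\varepsilon\big(|g|_{\mathcal T}+|hDg|_{\mathcal T}\big). \tag{3.7}
$$

**Proof.** There are $0<a<b$ such that each cell contains a geodesic ball of radius $ah$ and lies in the concentric ball of radius $bh$. Use normal coordinates at the centre, dilated by $1/h$. In them $(\partial_y^2+A)W=0$ on $B_{2b}\times(0,3)$, where $A$ is the Laplacian of the dilated metric. This metric tends smoothly to the Euclidean one as $h\to0$, uniformly in the cell. We claim that
$$
\|W\|_{L^2(B_b\times(1,2))}\le\varepsilon\|y^{2q}W\|_{L^2(B_{2b}\times(0,3))}+C_\varepsilon\big(\|W(0)\|_*+\|\partial_yW(0)\|_*\big), \tag{3.8}
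$$
where $\|\cdot\|_*$ is the norm dual to $H_0^{2q+4}(B_a)$.

The claim implies (3.7) by squaring and summing over the cells. Indeed, the balls of radius $bh$ cover $\Gamma$, and those of radius $2bh$ have bounded overlap. Since $(1+h^2D^2)^{q+2}$ is a differential operator, test functions on the disjoint small balls combine into one test function for $|\cdot|_{\mathcal T}$. The volume factors from the dilation cancel.

Suppose that (3.8) fails for some $\varepsilon$. Then there are $h_j\to0$ and solutions $W_j$ for which the left side equals $1$, the weighted norm is at most $1/\varepsilon$, and the Cauchy data tend to zero in $\|\cdot\|_*$. By interior estimates, a subsequence converges locally smoothly in $B_{2b}\times(0,3)$ to a harmonic function $W\ne0$.

For $\psi\in C_c^\infty(B_a)$ let $\alpha_j(y)=\langle W_j(y),\psi\rangle$, with the pairing given by the dilated metric. Then
$$\alpha_j^{(2q+4)}(y)=\langle W_j(y),(-A_j)^{q+2}\psi\rangle ,$$
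so $y^{2q}\alpha_j^{(2q+4)}$ is bounded in $L^2(0,3)$. The derivatives of $\alpha_j$ at $y=1$ are bounded by interior estimates. Taylor's formula about $y=1$, with integral remainder, therefore gives $\|\alpha_j\|_{C^2[0,1]}\le C\|\psi\|_{C^{2q+4}}$.

It follows that $\alpha_j$ converges in $C^1[0,1]$ to $\langle W(\cdot),\psi\rangle$, and that this limit and its derivative vanish at $y=0$. So the extension of $W$ by zero is a harmonic distribution on $B_a\times(-1,1)$. By analyticity $W=0$, a contradiction. ∎

**Proof of Theorem 3.1.** Take $v$ and $\mathcal E$ from Lemma 3.2, and put
$$r=\Lambda t-\varphi,\qquad \rho=h^{-3/2}\|r\|_{-5/2}.$$

*Step 1: the Neumann component.* Let $I_h$ be the $L^2$ projection onto $X_h$. Then
$$\|\Lambda v-I_h\Lambda v\|_0\le Ch^p\|v\|_{q}\le C\mathcal E/h .$$
Apply the first inequality in (3.4) to $\varphi-I_h\Lambda v\in X_h$. Since $\varphi-\Lambda v=\Lambda(t-v)-r$, we find
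$$
h\|\varphi-\Lambda v\|_0\le C\mathcal E+2h\|E_{L/h}(\Lambda(t-v)-r)\|_0\le C(\mathcal E+\rho). \tag{3.9}
$$
In particular $h^{q}\|\varphi\|_0\le C(\mathcal E+\rho)$.

*Step 2: the Dirichlet component.* Apply Lemma 3.3 to $g=(hD)^{2q}t$. For every $\lambda\ge0$,
$$\int_0^3(yh\lambda)^{4q}e^{-2yh\lambda}\,dy\le C\min\{1,h\lambda\}^{2q}.$$
The spectral theorem thus gives
$$
\int_0^3\|y^{2q}W\|_0^2\,dy\le C\mathcal E^2,\qquad
\int_1^2\|W\|_0^2\,dy\ge c\,\|(E_{L/h}-E_{\eta/h})t\|_0^2 .
$$

The operator $D^{2q}=(-\Delta_\Gamma)^q$ is differential. On each cell, all Sobolev norms of $w\in X_h$ are bounded by a multiple of its $H^p$ norm, hence by $Ch^{-p}\|w\|_{0,\tau}$. The second inequality in (3.6) yields
$$
|(hD)^{2q}w|_{\mathcal T}\le Ch^{q+1}\|w\|_0\qquad\forall\,w\in X_h. \tag{3.10}
$$
This bounds $|g|_{\mathcal T}$. For the other Cauchy datum we write
$$hDg=h(hD)^{2q}(\varphi+r-Bt).$$
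We treat $\varphi$ by (3.10) and Step 1. For the other two terms we use the first inequality in (3.6), together with
$$
(h\lambda)^{2q}(1+h^2\lambda^2)^{-q-2}\le C\min\big\{1,\ (h\lambda)^{q},\ h^{-5/2}(1+\lambda^2)^{-5/4}\big\}.
$$
The result is
$$
|hDg|_{\mathcal T}\le Ch^{q+2}\|\varphi\|_0+C\rho+Ch\big(h^q\|Bv\|_q+\|B(t-v)\|_0\big)\le C(\rho+h\mathcal E).
$$
Combining (3.4) and (3.7), we get
$$\mathcal E\le C\varepsilon\mathcal E+C_\varepsilon\big(\rho+h\mathcal E+h^q\|t\|_0\big).$$
Choose first $\varepsilon$ and then $h$ small. It follows that
$$
\mathcal E\le Ch^{q}M,\qquad M:=h^{-q}\rho+\|t\|_0. \tag{3.11}
$$

*Step 3: removing $\|t\|_0$.* Since $t$ and $\varphi$ vanish on $\Gamma_m$,
$$\chi v=-\chi(t-v),\qquad \chi\Lambda v=\chi\big(r-\Lambda(t-v)\big).$$
By (3.11), $\|v\|_q\le CM$ and $\|\chi v\|_{-3}+\|\chi\Lambda v\|_{-3}\le Ch^qM$. Lemma 2.2 gives $\|v\|_0\le CM\ell^{-q}$, and hence $\|t\|_0\le CM\ell^{-q}$. For small $h$ this implies
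$$M\le2h^{-q}\rho\le Ch^{-p-5/2}\|K\phi\|_{0,\Omega},$$
by (2.2). Now (3.2) follows from (3.9) and (3.11).

Finally, interpolation between $H^0$ and $H^q$ gives $\|v\|_1\le CM\ell^{-p}$. Hence $\|\varphi\|_0\le CM(\ell^{-p}+h^p)$, which completes the proof of (3.3). ∎

### 3.2. Conditioning and error estimation

We now follow Natterer's scheme [6] and match the stability estimate with an approximation estimate of the same order.

**Lemma 3.4.** *There is a linear map $\Pi:L^2(\Gamma_u)\to S_h$ such that*
$$\|w-\Pi w\|_{-s}\le Ch^s\operatorname{dist}(w,S_h),\qquad 0\le s\le3 .$$

**Proof.** Let $\Pi$ be the orthogonal projection for the norm $\|e\|_\sharp^2=\|e\|_0^2+h^{-6}\|e\|_{-3}^2$, and let $P$ be the $L^2$ projection onto $S_h$. Put $e=w-\Pi w$ and $z=h^{-6}(1+D^2)^{-3}e$. Then $P(e+z)=0$ and $h^3\|z\|_3\le\|e\|_\sharp$. By (3.1) and interpolation on $\Gamma_u$,
$$
\|z\|_{0,\Gamma_u}\le\|e\|_0+Ch\|z\|_{1,\Gamma_u}\le\|e\|_0+\tfrac12\|z\|_{0,\Gamma_u}+Ch^3\|z\|_3 .
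$$
Thus $\|e+z\|_{0,\Gamma_u}\le C\|e\|_\sharp$, and
$$\|e\|_\sharp^2=(e,e+z)=(w-Pw,e+z)\le C\operatorname{dist}(w,S_h)\,\|e\|_\sharp .$$
This proves the cases $s=0$ and $s=3$. The others follow by interpolation. ∎

Write $|\phi|_p=\|\varphi\|_{p,\Gamma_u}+\|t\|_{p+1,\Gamma_u}$, and apply $\Pi$ to each component. Lemma 3.4 and (2.2) give
$$
h^{-p}\|\varphi-\Pi\varphi\|_0+h^{-p-1}\|t-\Pi t\|_0+h^{-p-5/2}\|K(\phi-\Pi\phi)\|_{0,\Omega}\le C|\phi|_p . \tag{3.12}
$$

**Corollary 3.5.** *The smallest singular value of $K$ on $M_h$ satisfies*
$$
\min_{0\ne\phi\in M_h}\frac{\|K\phi\|_{0,\Omega}}{\|\phi\|}\asymp h^{p+5/2}|\ln h|^p .
$$

**Proof.** The lower bound is contained in (3.3). For the upper bound let $\phi=(\Lambda v_N,v_N)|_{\Gamma_u}$, with $v_N$ from Lemma 2.3 and $N=\lceil A\ell\rceil$. Then $|\phi|_p\le CN^p$, $\|K\phi\|_{0,\Omega}\le Ce^{-cN}$ and $\|\Pi\phi\|\ge1-ChN$. If the constant $A$ is large, (3.12) gives $\|K\Pi\phi\|_{0,\Omega}\le Ch^{p+5/2}\ell^p$. ∎

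**Remark 3.1.** By the minimax principle, the singular values of $K$ cannot decay exponentially, contrary to [4, Proposition 2.2(iv)]. The exponential ill-posedness of $K$ is expressed by Lemma 2.3.

Let $\phi_h^\delta=(\varphi_h^\delta,t_h^\delta)$ be the unique solution of (1.1) with $M=M_h$.

**Theorem 3.6.** *If $|\phi^\dagger|_p<\infty$, then*
$$
\ell^{p}\|\varphi_h^\delta-\varphi^\dagger\|_0+\ell^{p+1}\|t_h^\delta-t^\dagger\|_0\le C\big(|\phi^\dagger|_p+h^{-p-5/2}\delta\big). \tag{3.13}
$$
*For $\delta\asymp h^{p+5/2}$ the two errors are therefore $O(|\ln\delta|^{-p})$ and $O(|\ln\delta|^{-p-1})$. No reconstruction method improves either order uniformly over $\|v^\dagger\|_{p+1}\le1$.*

**Proof.** Take any $\phi\in Q_u$ with $|\phi|_p<\infty$. The function $K(\phi_h^\delta-\Pi\phi)$ is the orthogonal projection of $f^\delta-K\Pi\phi$ onto $KM_h$. Applying (3.3) to $\phi_h^\delta-\Pi\phi$ and using (3.12), we obtain
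$$
\ell^{p}\|\varphi_h^\delta-\varphi\|_0+\ell^{p+1}\|t_h^\delta-t\|_0\le C\big(|\phi|_p+h^{-p-5/2}\|K\phi-f^\delta\|_{0,\Omega}\big). \tag{3.14}
$$
The choice $\phi=\phi^\dagger$ gives (3.13).

For optimality take $v^\dagger=\pm cN^{-p}v_N$ with $N=\lceil A|\ln\delta|\rceil$ and $A$ large. Both functions lie in the unit ball of $H^{p+1}(\Gamma)$, and both are consistent with zero measured data. On $\Gamma_u$ their Neumann data differ by at least $cN^{-p}$, and their Dirichlet data by at least $cN^{-p-1}$. ∎

**Remark 3.2.** For $p=0$ every solution satisfies the hypothesis. If $\delta=O(h^{5/2})$, then $t_h^\delta\to t^\dagger$ strongly. Also $\varphi_h^\delta\to\varphi^\dagger$ weakly in $L^2$, because $\phi_h^\delta$ is bounded, $K\phi_h^\delta\to K\phi^\dagger$ and $K$ is injective.

For separated boundary parts, the smoothness hypothesis can be removed for all $p\ge1$. We need the following lemma, proved in Appendix A.3.

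**Lemma 3.7.** *Let $\Gamma_u$ and $\Gamma_m$ be separated. For $t\in L^2(\Gamma_u)$ and large $N$ there is $t_N\in E_NL^2(\Gamma_u)$ such that*
$$
\|t_N-E_Nt\|_0\le2\|t-E_Nt\|_0,\qquad \|\Lambda(t-t_N)\|_{0,\Gamma_m}\le Ce^{-cN}\|t\|_0 .
$$

**Theorem 3.8.** *Let $\Gamma_u$ and $\Gamma_m$ be separated, $p\ge1$ and $\delta=O(h^{p+5/2})$. Then $\phi_h^\delta\to\phi^\dagger$ in $Q_u$ as $h\to0$, for every solution $\phi^\dagger$ of Problem 1. If $t^\dagger\in H^s(\Gamma_u)$ with $1\le s\le p+1$, then*
$$
\|\varphi_h^\delta-\varphi^\dagger\|_0=O(|\ln h|^{1-s}),\qquad \|t_h^\delta-t^\dagger\|_0=O(|\ln h|^{-s}).
$$

**Proof.** Here constants may depend on the solution. Put
$$\varepsilon_N=\|t^\dagger-E_Nt^\dagger\|_1+N^{-p}\big(\|E_Nt^\dagger\|_{p+1}+1\big).$$
Since $t^\dagger\in H^1$ and $p\ge1$, dominated convergence gives $\varepsilon_N\to0$. If $t^\dagger\in H^s$, then $\varepsilon_N=O(N^{1-s})$.

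Apply Lemma 3.7 to $t^\dagger$, and consider the harmonic function equal to $t_N$ on $\Gamma_u$ and to $T$ on $\Gamma_m$. Its Neumann datum on $\Gamma_m$ is within $Ce^{-cN}$ of $\Phi$. So its Cauchy data $\phi_N=(\varphi_N,t_N)$ on $\Gamma_u$ satisfy
$$\|K\phi_N-f^\delta\|_{0,\Omega}\le C(\delta+e^{-cN}).$$
The function $t_N-E_Nt^\dagger$ has frequencies at most $N$, and $\Lambda$ is smoothing between different components of $\Gamma$. Therefore
$$
\|\varphi_N-\varphi^\dagger\|_0+N\|t_N-t^\dagger\|_0\le C\varepsilon_N,\qquad |\phi_N|_p\le CN^p\varepsilon_N .
$$
Insert $\phi_N$ into (3.14), with $N=A\ell$ and $A$ large. This gives
$$\|\varphi_h^\delta-\varphi^\dagger\|_0+\ell\,\|t_h^\delta-t^\dagger\|_0\le C\varepsilon_N ,$$
which proves both assertions. ∎

### 3.3. The GKB iteration

Apply Algorithm 1 of [4], in exact arithmetic, to the restriction of $K$ to $M_h$ with the $L^2$ inner product. Denote the iterates by $\phi_{h,k}^\delta$, and set $\phi_{h,k}^\delta=\phi_h^\delta$ once the process has terminated.

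**Theorem 3.9.** *Suppose that $\phi_h^\delta\to\phi^\dagger$ in $Q_u$ along a sequence $(h,\delta)\to0$, for instance under the hypotheses of Theorem 3.8. Then $\phi_{h,k}^\delta\to\phi^\dagger$ for every choice of indices $k\to\infty$.*

**Proof.** The iterates are those of conjugate gradients for the normal equation, started at zero. Put $e=\phi_h^\delta-\phi_{h,k}^\delta$. Their minimizing property and the Chebyshev bound give
$$\|Ke\|_{0,\Omega}\le\|K\|\,\|\phi_h^\delta\|/(2k+1).$$
The step lengths are positive, and the search directions have positive mutual inner products [20]. Hence $(e,\phi_{h,k}^\delta)\ge0$. For every $g\in L^2(\Omega)$ it follows that
$$
\|e\|^2\le(e,\phi_h^\delta)\le\|e\|\,\|\phi_h^\delta-K^*g\|+\|Ke\|_{0,\Omega}\|g\|_{0,\Omega},
$$
where $K^*$ is the adjoint of $K$ on $Q_u$. Consequently
$$
\|\phi_{h,k}^\delta-\phi^\dagger\|\le2\|\phi_h^\delta-\phi^\dagger\|+\|\phi^\dagger-K^*g\|+\Big(\frac{\|K\|\,\|\phi_h^\delta\|\,\|g\|_{0,\Omega}}{2k+1}\Big)^{1/2}.
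$$
The upper limit of the error is at most $\|\phi^\dagger-K^*g\|$. This can be made arbitrarily small, since $K$ is injective and so $K^*$ has dense range. ∎

The same conclusion is stated in [4, Theorem 3.5] for the undiscretized iteration. There it needs an upper restriction on $k$, because the iterates blow up for incompatible data [4, Proposition 3.4(iii)].

## 4. Numerical realization and Lipschitz domains

### 4.1. Discretization of the forward problems

Let $\tilde V\subset H^1(\Omega)$ be a real finite element space of degree $p+2$ and mesh size $\tilde h$ on an exactly fitted mesh [21]. We use only the following property: each $w\in H^s(\Omega)$, $1\le s\le p+3$, has an approximation $\mathcal Iw\in\tilde V$ with
$$
\|w-\mathcal Iw\|_{0,\Omega}+\tilde h\|w-\mathcal Iw\|_{1,\Omega}\le C\tilde h^s\|w\|_{s,\Omega}.
$$
Let $\tilde K(\varphi,t)$ be the imaginary part of the Galerkin solution of (2.1) in $\tilde V+i\tilde V$. The next lemma is proved in Appendix A.4.

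**Lemma 4.1.** *For integers $0\le j\le p$ and $0\le l\le p+1$,*
$$
\|(K-\tilde K)(\varphi,t)\|_{0,\Omega}\le C\big(\tilde h^{j+5/2}\|\varphi\|_j+\tilde h^{l+3/2}\|t\|_l\big).
$$

**Theorem 4.2.** *There is $\gamma>0$, independent of $h$, such that for $\tilde h\le\gamma h$*
$$
\tfrac12\|K\phi\|_{0,\Omega}\le\|\tilde K\phi\|_{0,\Omega}\le\tfrac32\|K\phi\|_{0,\Omega}\qquad\forall\,\phi\in M_h .
$$
*If also $v^\dagger\in H^{p+1}(\Gamma)$, the minimizer of $\|\tilde K\phi+\tilde K(\Phi^\delta,T^\delta)\|_{0,\Omega}$ over $M_h$ satisfies (3.13), with $\|v^\dagger\|_{p+1}$ in place of $|\phi^\dagger|_p$.*

**Proof.** Write $\phi=(\Lambda v,v)+(\varphi-\Lambda v,t-v)$ as in (3.2). Apply Lemma 4.1 with $(j,l)=(p,p+1)$ to the first pair, and with $(j,l)=(0,0)$ to the second. For $\tilde h\le h$ this gives
$$
\|(K-\tilde K)\phi\|_{0,\Omega}\le C(\tilde h/h)^{3/2}\|K\phi\|_{0,\Omega},
$$
which proves the first assertion.

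The pair $\Pi\phi^\dagger+(\Phi^\delta,T^\delta)$ is the sum of $(\Lambda v^\dagger,v^\dagger)$, of $\Pi\phi^\dagger-\phi^\dagger$, and of the noise. By Lemma 4.1 and (3.12), its image under $\tilde K$ has norm at most $C(h^{p+5/2}\|v^\dagger\|_{p+1}+\delta)$. The projection argument of Theorem 3.6 now applies to $\tilde K$. ∎

### 4.2. Piecewise constants on Lipschitz domains

In this subsection $\Gamma$ is only Lipschitz. The operator $\Lambda$ is still self-adjoint on $L^2(\Gamma)$, with domain $H^1(\Gamma)$, and $\|v\|_1\asymp\|\Lambda v\|_0+\|v\|_0$ [22, Chapter 4]. Let the mesh be conforming, with uniformly bi-Lipschitz maps $F_\tau$, and let $\overline{\Gamma_u}$ be a union of cells. Let $M_h$ consist of all pairs of piecewise constants on $\Gamma_u$.

With $\mathbf u$ from (2.1), we measure the residual on the boundary:
$$
K_\Gamma(\varphi,t)=\mathbf u|_\Gamma-t=(\Lambda+i)^{-1}(\varphi-\Lambda t).
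$$
This operator annihilates $(\Lambda v,v)$, and $\|K_\Gamma(\varphi,t)\|_0\le C(\|\varphi\|_{-1}+\|t\|_0)$.

**Theorem 4.3.** *In this setting $\|\phi\|\le Ch^{-1}\|K_\Gamma\phi\|_0$ for all $\phi\in M_h$. Let $(\varphi_h^\delta,t_h^\delta)$ minimize $\|K_\Gamma\phi+K_\Gamma(\Phi^\delta,T^\delta)\|_0$ over $M_h$. If $h\to0$ and $\delta=O(h)$, then, for every solution of Problem 1, $t_h^\delta\to t^\dagger$ strongly and $\varphi_h^\delta\to\varphi^\dagger$ weakly in $L^2(\Gamma_u)$.*

**Proof.** For $\phi\in M_h$ put $U=\mathbf u|_\Gamma\in H^1(\Gamma)$ and $\rho=\|U-t\|_0$. Then
$$
\varphi=\Lambda U+i(U-t). \tag{4.1}
$$
Let $J^2$ be $h$ times the sum of the squared $L^2$ norms of the jumps of $t$ across all faces. Since $U$ has no jumps, the multiplicative trace inequality for $t-U$ gives
$$J^2\le C\big(\rho^2+h\rho\|U\|_1\big).$$
Averaging $t$ at the vertices yields a continuous piecewise linear $v$ with $\|t-v\|_0+h\|\nabla v\|_0\le CJ$.

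Multiplying $\varphi$ by cell bubbles gives $\psi\in H^1(\Gamma)$ with $(\varphi,\psi)\ge c\|\varphi\|_0^2$ and $\|\psi\|_0+h\|\psi\|_1\le C\|\varphi\|_0$. Test (4.1) with $\psi$, writing $(\Lambda U,\psi)=(U-v,\Lambda\psi)+(\Lambda v,\psi)$. We get
$$\|\varphi\|_0\le C\big(h^{-1}(\rho+J)+\|t\|_0\big).$$
By (4.1), also $\|U\|_1\le C(\|\varphi\|_0+\rho+\|t\|_0)$. The bound for $J$ and Young's inequality now give
$$
\|U\|_1+\|\varphi\|_0\le C\big(h^{-1}\rho+\|t\|_0\big). \tag{4.2}
$$

Consider a sequence of such pairs with $\rho\to0$ and $\|U\|_1$ bounded. By (4.1), every weak limit of $U$ has zero Cauchy data on $\Gamma_m$, and so vanishes. Hence $t\to0$ strongly and $\varphi\to0$ weakly. In particular, no sequence has $\|t\|_0=1$ and $h^{-1}\rho\to0$. The term $\|t\|_0$ in (4.2) is thus bounded by $Ch^{-1}\rho$, which proves stability.

Let $P$ denote cell averaging. Since $t^\dagger\in H^1$ and $\varphi^\dagger\in L^2$, we have $\|K_\Gamma(\phi^\dagger-P\phi^\dagger)\|_0=O(h)$. The projection argument gives $\|K_\Gamma(\phi_h^\delta-P\phi^\dagger)\|_0=O(h)$. By stability and (4.2), the preceding paragraph applies to $\phi_h^\delta-P\phi^\dagger$. Since $P\phi^\dagger\to\phi^\dagger$, convergence follows. ∎

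## 5. Conclusions

On smooth domains and quasi-uniform meshes, seeking both missing Cauchy data among piecewise polynomials builds a Sobolev penalty into the CCBM residual. The least-squares problem is then algebraically conditioned, and the mesh size alone serves as an order-optimal regularization parameter.

Several questions are left open. Theorem 4.2 does not cover the discretization used in [4], where the unknowns are traces of the forward finite element space. We have not treated graded meshes, the $L^2(\Omega)$ residual on nonsmooth domains, or rough solutions for $p\ge1$ when the boundary parts touch. The constant $\gamma$ comes from a compactness argument and is not explicit, and we have made no numerical experiments to estimate it.

## Appendix

### A.1. Proof of Lemma 2.2

We use the frequency function method [23]. Let $v\ne0$, let $u$ be its harmonic extension, and put
$$\nu=\|v\|_1/\|v\|_0\ge1,\qquad \beta=\|\chi v\|_{-3}+\|\chi\Lambda v\|_{-3}.$$
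For $0\le s\le s_0$, with $s_0$ small, let $\Omega_s=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>s\}$ and
$$
H(s)=\int_{\partial\Omega_s}u^2,\qquad I(s)=\int_{\Omega_s}|\nabla u|^2=\int_{\partial\Omega_s}u\,\partial_nu .
$$
Here $H>0$ by unique continuation. Differentiation and the Rellich identity, for a smooth field equal to the unit normal of the surfaces $\partial\Omega_s$, give
$$
H'=-2I+O(H),\qquad I'=-2\int_{\partial\Omega_s}(\partial_nu)^2+O(I).
$$
By the Cauchy–Schwarz inequality, $(I/H)'\le C\,I/H$. Since $I(0)/H(0)\le C\nu$, it follows that $H(s)\ge e^{-C\nu}H(0)$. Integrating over $s_0/2<s<s_0$, we get
$$\|v\|_0\le Ce^{C\nu}\|u\|_{0,G},\qquad G=\Omega_{s_0/2}.$$

Let $\Sigma$ be a geodesic ball on which $\chi=1$, and let $\beta_1$ be the norm of $(v,\Lambda v)$ in $H^{1/2}(\Sigma)\times H^{-1/2}(\Sigma)$. The interior stability estimate [1, Theorem 1.7] states that
$$\|u\|_{0,G}\le C\beta_1^\theta\big(\|u\|_{0,\Omega}+\beta_1\big)^{1-\theta}$$
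for some $\theta\in(0,1)$. Interpolation gives $\beta_1\le C\beta^{1/8}\|v\|_1^{7/8}$, and $\|u\|_{0,\Omega}+\beta_1\le C\|v\|_1$. Using $\|v\|_1=\nu\|v\|_0$, we arrive at $\|v\|_0\le e^{C\nu}\beta$.

Put $x=M/\|v\|_0\ge1$. Interpolation gives $\nu\le x^{1/q}$, so $1\le\varepsilon x\exp(Cx^{1/q})$. Hence $x^{1/q}\ge c|\ln\varepsilon|$. ∎

### A.2. Proof of Lemma 2.3

Choose a closed exterior ball that meets $\overline\Omega$ only at a point $x_0\in\Gamma_u$. Take its centre as the origin, with $x_0=(R,0,\dots,0)$. Put
$$
\omega(x)=R(x_1+ix_2)/|x|^2,\qquad U=|x|^{2-d}\omega^N .
$$
The function $U$ is the Kelvin transform of a harmonic polynomial, so it is harmonic near $\overline\Omega$. On $\overline\Omega$ we have $|\omega|\le1$, with equality only at $x_0$, and $\partial_n\omega(x_0)\ne0$.

Let $J_N=\|\omega^N\|_0$. Then $J_N^{1/N}\to1$, and the probability measures $J_N^{-2}|\omega|^{2N}dS$ concentrate at $x_0$. In particular $J_{N+1}/J_N\to1$. Differentiating $U$, we find
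$$\|U\|_s\le C_sN^sJ_N,\qquad \|\partial_nU\|_{0,\Gamma_u}\ge cNJ_N .$$
The Cauchy data of $U$ on $\Gamma_m$ are $O(e^{-cN}J_N)$.

Let $v_N$ be the real or imaginary part of $U|_\Gamma$, whichever has the larger Neumann datum on $\Gamma_u$, normalized as required. The remaining lower bound follows from
$$1\le C\|v_N\|_1^2\le C\|v_N\|_0\|v_N\|_2\le CN\|v_N\|_0$$
and the smallness of $v_N$ on $\Gamma_m$. ∎

### A.3. Proof of Lemma 3.7

Define $R:L^2(\Gamma_u)\to L^2(\Gamma_m)$ by $Rz=\Lambda z|_{\Gamma_m}$. For $0\ne g\in L^2(\Gamma_m)$, let $W$ be harmonic with $W=g$ on $\Gamma_m$ and $W=0$ on $\Gamma_u$. Then $w:=R^*g=\partial_nW|_{\Gamma_u}$.

For $0<s\le s_0$, let $\Sigma_s\subset\Omega$ be the surface at distance $s$ from $\Gamma_u$. Put $H(s)=\int_{\Sigma_s}W^2$, and let $I(s)$ be the Dirichlet integral of $W$ between $\Gamma_u$ and $\Sigma_s$. As in A.1, but with a boundary term on $\Gamma_u$,
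$$
H'=2I+O(H),\qquad I'=2\int_{\Sigma_s}(\partial_sW)^2-\|w\|_0^2+O(I).
$$
So $F=I/H$ satisfies $F'\ge-\|w\|_0^2/H-CF$. Since $W=0$ on $\Gamma_u$, also $F(r)\ge c_1/r$. For small $s_0$ it follows that
$$
F(s)\ge\frac{c_1}{2r}-\int_r^s\frac{\|w\|_0^2}{H},\qquad r\le s\le s_0 .
$$

Suppose that $r$ is small and $H(r)>Ar^2\|w\|_0^2$, where $A=32/c_1^2$. As long as $F\ge c_1/(4r)$ on $[r,s]$, we have $H'/H\ge c_1/(4r)$ there. The integral is then at most $c_1/(8r)$, so $F(s)\ge3c_1/(8r)$. By continuity, $F\ge c_1/(4r)$ on all of $[r,s_0]$, and thus $H(r)\le e^{-c/r}H(s_0)$. Whether or not the supposition holds, we therefore have
$$
H(r)\le Ar^2\|w\|_0^2+Ce^{-c/r}\|g\|_0^2 .
$$

Boundary regularity on balls of radius $r$ gives
$$
\|w\|_1\le Cr^{-5/2}\Big(\int_0^rH\Big)^{1/2}\le C_2r^{-1}\|w\|_0+Ce^{-c/r}\|g\|_0 .
$$
Choose $r=2C_2/N$ and use $\|w-E_Nw\|_0\le\|w\|_1/N$. We obtain
$$
\|R^*g\|_0\le2\|E_NR^*g\|_0+Ce^{-cN}\|g\|_0 .
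$$
Let $z=t-E_Nt$. By the Hahn–Banach theorem there are $z'\in E_NL^2(\Gamma_u)$ and $y\in L^2(\Gamma_m)$ such that
$$(z,R^*g)=(z',R^*g)+(y,g)\quad\forall\,g,\qquad \|z'\|_0\le2\|z\|_0,\qquad \|y\|_0\le Ce^{-cN}\|z\|_0 .$$
Thus $R(z-z')=y$, and $t_N=E_Nt+z'$ has the required properties. ∎

### A.4. Proof of Lemma 4.1

The bilinear form $b(u,w)=\int_\Omega\nabla u\cdot\nabla w+i\int_\Gamma uw$ satisfies $|b(u,\bar u)|\ge c\|u\|_{1,\Omega}^2$. Let $e=e_1+ie_2$ be the Galerkin error. Céa's lemma, the Aubin–Nitsche argument and the multiplicative trace inequality give
$$
\|e\|_{0,\Omega}+\tilde h^{1/2}\|e\|_{0,\Gamma}+\tilde h\|e\|_{1,\Omega}\le C\tilde h^{s+3/2}\|\varphi+it\|_s,\qquad 0\le s\le p+1. \tag{A.1}
$$
This settles the case $\varphi=0$. By linearity we may now assume $t=0$ and $\|\varphi\|_j=1$. Put
$$\kappa=\tilde h^{j+3/2},\qquad X=\tilde h^{-1}\|e_2\|_{0,\Omega}+\|\nabla e_2\|_{0,\Omega}.$$
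We must show that $X\le C\kappa$.

Since $u_2|_\Gamma=-(\Lambda^2+1)^{-1}\varphi$, we have $\|u_2\|_{j+5/2,\Omega}\le C$. Let $\xi=u_2-\mathcal Iu_2$. The function $e_2-\xi$ is real and belongs to $\tilde V$, so $\operatorname{Im}b(e,e_2-\xi)=0$. Hence
$$
\|\nabla e_2\|_{0,\Omega}^2\le\|\nabla e_2\|_{0,\Omega}\|\nabla\xi\|_{0,\Omega}+\|e_1\|_{0,\Gamma}\|e_2-\xi\|_{0,\Gamma}\le C\kappa(X+\kappa). \tag{A.2}
$$

Next let $w=w_1+iw_2$ solve $-\Delta w=e_2$ in $\Omega$, with $\partial_nw+iw=0$ on $\Gamma$. Then $w_2$ is harmonic and $\partial_nw_2=-w_1$. Therefore $\|w_1\|_{2,\Omega}+\|w_2\|_{3,\Omega}\le C\|e_2\|_{0,\Omega}$. With $\xi_k=w_k-\mathcal Iw_k$, Galerkin orthogonality yields
$$
\|e_2\|_{0,\Omega}^2=\int_\Omega(\nabla e_1\cdot\nabla\xi_2+\nabla e_2\cdot\nabla\xi_1)+\int_\Gamma(e_1\xi_1-e_2\xi_2).
$$
By (A.1),
$$
\|e_2\|_{0,\Omega}\le C\big(\tilde h^2\|\nabla e_1\|_{0,\Omega}+\tilde h\|\nabla e_2\|_{0,\Omega}+\tilde h^{3/2}\|e\|_{0,\Gamma}\big)\le C\tilde h\big(\|\nabla e_2\|_{0,\Omega}+\kappa\big).
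$$
Together with (A.2), this gives $X^2\le C\kappa(X+\kappa)$, and so $X\le C\kappa$. ∎
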